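# Minimax optimal selective tests of independence after thresholding correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of variables is often declared independent of the others because its sample correlations with them fall below a threshold. Saha, Witten and Bien gave a selective test of this hypothesis for Gaussian data with more observations than variables. We construct a test that controls the selective type I error in any dimension, with a variant that requires no distributional model. In the Gaussian model, its power conditional on selection attains the minimax rate, however improbable the selection. When the sample size exceeds a constant multiple of the dimension and the within-group correlation matrices are well conditioned, this holds at every threshold. When the dimension is larger, it holds at thresholds of order at least $\sqrt{\log p/n}$, for groups of fewer than $n/2$ variables. For a single selected variable and a threshold of order $n^{-1/2}$, the earlier test needs a squared signal of order $p$, whereas order $\sqrt p$ suffices for ours. The main tool is a statistic whose conditional expectation can be found exactly by integration by parts.

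## 1 Introduction

Thresholding is a standard way to find structure in a correlation matrix (Bickel and Levina, 2008). The connected components of the thresholded matrix are natural candidates for independent groups of variables. Testing a component on the data that produced it is a problem of selective inference (Fithian et al., 2014). G'Sell et al. (2013) give asymptotic tests for such components along the graphical lasso path. Dharamshi et al. (2025) split a Wishart matrix into independent pieces, which permits selection on one piece and testing on another.

The closest work is that of Saha et al. (2025). Their Theorem 1 gives a p-value that is valid in finite samples for a group selected using all of the data. It assumes Gaussianity and $n>p$, and they list both restrictions as open problems. They study power empirically.

We strengthen their theorem. Our p-value is valid without either restriction, and in the Gaussian model it has minimax optimal power in two regimes. We also show that their p-value can miss the optimal rate by a polynomial factor.

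The validity proof is a standard invariance argument. It combines conditioning on sufficient statistics (Fithian et al., 2014) with rotation tests (Langsrud, 2005) or permutation tests. Related constructions are used by Freidling et al. (2024) for adaptive experiments and by Chen and Gao (2026) for clusters of observations.

Our main contribution is the test statistic and the theory of its power. Ramdas et al. (2016) give a minimax lower bound for pre-specified groups. Canonne et al. (2025) find the rate for testing a spherical Gaussian mean from repeated observations truncated to a known set of constant probability. Here there is a single truncated observation, its coordinates are dependent, and the truncation set can have arbitrarily small probability.

Section 2 defines the p-value and establishes its validity. Section 3 describes the conditional distribution and constructs the test statistics. Section 4 contains the results on power, Section 5 treats computation, and Section 6 discusses limitations. Proofs are in the Supplementary Materials.

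## 2 Problem definition

### 2.1 Testing a group of variables chosen from the data

Let $\mathbf X$ be an $n\times p$ data matrix. Write $\mathbf S=\mathbf S(\mathbf X)$ for its centered sample covariance matrix, with divisor $n$, and $\mathbf R$ for the corresponding correlation matrix. In the *Gaussian model*, the rows of $\mathbf X$ are independent $N(\boldsymbol\mu,\boldsymbol\Sigma)$ vectors with $\boldsymbol\Sigma\succ0$.

Fix a nonempty proper subset $\mathcal R$ of $\{1,\dots,p\}$. Subscripts 1 and 2 on matrices refer to $\mathcal R$ and $\mathcal R^c$, whose sizes are $p_1$ and $p_2$. We set
$$r=\min(p_1,p_2),\qquad d=p_1p_2,\qquad \nu=n-p-2 .$$
The null hypothesis $H_0^{\mathcal R}$ states that $\mathbf X_1$ and $\mathbf X_2$ are independent. In the Gaussian model, this means $\boldsymbol\Sigma_{12}=\mathbf 0$.

A selection rule $\mathcal P$ is a measurable map from $\mathbf S$ to a collection of groups. *Thresholding* at $c\in(0,1]$ returns the connected components of the graph with edges $\{(i,j):|\mathbf R_{ij}|>c\}$. The selective type I error is the null probability of rejection given $\mathcal R\in\mathcal P(\mathbf S)$.

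When $\mathbf S\succ0$, the sample canonical correlations $\lambda_1\ge\dots\ge\lambda_r$ are the singular values of
$$\mathbf W=\mathbf R_{11}^{-1/2}\mathbf R_{12}\mathbf R_{22}^{-1/2}.$$
Saha et al. (2025) compare $\prod_k(1-\lambda_k^2)$ with its null distribution given the selection, $\mathbf S_{11}$, $\mathbf S_{22}$ and the canonical vectors. We denote their p-value by $p_{\rm CCA}$. Fixing the canonical vectors leaves only $r$ of the $d$ cross-group degrees of freedom. We retain all $d$.

### 2.2 Selective inference without conditioning on the canonical vectors

Let $\mathbb G$ be either the *rotation group* of all $n\times n$ orthogonal matrices fixing $\mathbf 1_n$, or the *permutation group* of all $n\times n$ permutation matrices. Write $g\cdot\mathbf x=(g\mathbf x_1,\mathbf x_2)$. For $g$ uniform on $\mathbb G$, let $Q_{\mathbf x}$ be the distribution of $\mathbf S(g\cdot\mathbf x)$ given $\mathcal R\in\mathcal P(\mathbf S(g\cdot\mathbf x))$.

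We combine four statistics $T_1,\dots,T_4$ through their smallest tail probability:
$$q_k(\mathbf s)=Q_{\mathbf x}\{\mathbf s':T_k(\mathbf s')\ge T_k(\mathbf s)\},\qquad M(\mathbf s)=\min_kq_k(\mathbf s),$$
$$p(\mathbf x;\mathcal R)=Q_{\mathbf x}\{\mathbf s:M(\mathbf s)\le M(\mathbf S(\mathbf x))\}.\tag{1}$$
If the event defining $Q_{\mathbf x}$ has probability zero, we set $p(\mathbf x;\mathcal R)=1$.

**Theorem 1.** *Let $n$, $p$, the selection rule and the measurable statistics $T_k$ be arbitrary. Suppose that $H_0^{\mathcal R}$ holds, that $\mathcal R$ is selected with positive probability, and that either*

*(i) $\mathbb G$ is the rotation group and at least one of $\mathbf X_1,\mathbf X_2$ has i.i.d. Gaussian rows, or*

*(ii) $\mathbb G$ is the permutation group and at least one of $\mathbf X_1,\mathbf X_2$ has exchangeable rows.*

*Then*
$$\mathbb P\big(p(\mathbf X;\mathcal R)\le\alpha\mid\mathcal R\in\mathcal P(\mathbf S)\big)\le\alpha\qquad\text{for all }\alpha\in[0,1].$$
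*Equality holds if, almost surely, $M$ has no atoms under $Q_{\mathbf X}$. The same is true after further conditioning on $(\mathbf S_{11},\mathbf S_{22})$.*

The proof is in Section S1. Part (i) includes the whole setting of Theorem 1 of Saha et al. (2025). In Sections 3 and 4 we assume the Gaussian model, the rotation group and thresholding.

## 3 Characterization of the conditional distribution

### 3.1 An exponential family on a cube

Suppose that $\nu\ge1$. Fix positive definite values of $\mathbf S_{11}$ and $\mathbf S_{22}$ for which $\mathcal R$ is connected in the thresholded graph. Let
$$\sigma=\min(c,\nu^{-1/2}),\qquad t=c/\sigma=\max(1,c\sqrt\nu).$$
For $e=(i,j)\in\mathcal R\times\mathcal R^c$, define
$$z_e=\mathbf R_{ij}/\sigma,\qquad\psi_e=(\boldsymbol\Sigma^{-1})_{ij}\sqrt{\mathbf S_{ii}\mathbf S_{jj}},\qquad\theta_e=-n\sigma\psi_e .$$
Then $H_0^{\mathcal R}$ says that $\theta=0$. Every $\theta\in\mathbb R^d$ arises from some $\boldsymbol\Sigma$, since the diagonal of $\boldsymbol\Sigma^{-1}$ can be taken large. Put
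$$V(z)=-\frac\nu2\log\det(\mathbf I-\mathbf W\mathbf W^\top),$$
with $V=\infty$ when $\lambda_1\ge1$.

**Proposition 1.** *Given $\mathbf S_{11}$, $\mathbf S_{22}$ and the selection of $\mathcal R$, the vector $z$ has a distribution $P_\theta$ with density proportional to*
$$\exp\{-V(z)+\langle\theta,z\rangle\}\,\mathbb 1\{z\in[-t,t]^d\}.\tag{2}$$
*Its distribution under $Q_{\mathbf x}$ is $P_0$.*

### 3.2 Construction of the test statistics

The moments of (2) have no convenient closed form, and truncation prevents us from treating $\theta$ as a shift. We therefore use a weight that vanishes to second order at $\pm t$,
$$h(x)=\big(1-e^{x^2-t^2}\big)^2,$$
and define
$$T_1=\sum_e\Big\{h''(z_e)-2h'(z_e)V_e+h(z_e)\big(V_e^2-V_{ee}\big)\Big\}.\tag{3}$$
Here $V_e$ and $V_{ee}$ are the first two derivatives of $V$ in $z_e$. With $\mathbf K=\mathbf R^{-1}$, they are
$$V_e=-\nu\sigma\mathbf K_{ij},\qquad V_{ee}=\nu\sigma^2(\mathbf K_{ii}\mathbf K_{jj}+\mathbf K_{ij}^2).\tag{4}$$
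The idea of removing boundary terms with a weight comes from score matching on restricted domains (Hyvärinen, 2007; Liu et al., 2022).

**Proposition 2.** *If $\nu\ge4$, then $E_\theta T_1=\sum_e\theta_e^2\,E_\theta h(z_e)$ for every $\theta$.*

Both propositions are proved in Section S2. Thus $T_1$ has conditional mean zero under the null and positive conditional mean under every alternative. The other three statistics are
$$T_2=\max_{i\in\mathcal R,\,j\notin\mathcal R}|\mathbf R_{ij}|,\qquad T_3=\lambda_1,\qquad T_4=\operatorname{tr}(\mathbf S_{21}\mathbf S_{11}^{-1}\mathbf S_{12}).$$
The statistics $T_2$ and $T_3$ cover alternatives under which $T_1$ may have large variance, and $T_4$ serves when $p>n$. A statistic is set to zero where it is undefined. From now on, (1) uses these four statistics.

## 4 Power conditional on selection

Fix $\alpha,\beta\in(0,1/2)$. A test is a function $\phi$ of $\mathbf S$ with values in $[0,1]$.

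### 4.1 Optimal power at every threshold

For constants $\varepsilon>0$ and $\kappa\ge1$, consider the condition
$$\nu\ge r+\varepsilon p,\quad\text{and the eigenvalues of }\mathbf R_{11}\text{ and }\mathbf R_{22}\text{ lie in }[1/\kappa,\kappa].\tag{A}$$
It involves only observed quantities. Its first part holds for all groups when $n\ge(3/2+\varepsilon)p+2$. Given the first part, if $\boldsymbol\Sigma$ has bounded condition number, then the second holds for a suitable constant $\kappa$, for all groups at once, outside an event of probability exponentially small in $n$ (Davidson and Szarek, 2001).

We measure the signal by
$$D^2(\theta)=\sum_e\min(\theta_e^2,t^2).$$
The following is our main result.

**Theorem 2.** *There are constants $C_*,\delta_*>0$, depending only on $(\varepsilon,\kappa,\alpha,\beta)$, such that the following hold under (A), for every $c\in(0,1]$.*

*(i) For every $\boldsymbol\Sigma\succ0$ with $D^2(\theta)\ge C_*\sqrt d$,*
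$$P_\theta\big(p(\mathbf X;\mathcal R)\le\alpha\big)\ge1-\beta .$$

*(ii) For every test with $E_0\phi\le\alpha$, there is a $\theta$ with $D^2(\theta)=\|\theta\|^2=\delta_*\sqrt d$ and $E_\theta\phi\le\alpha+\beta$.*

The proof is in Sections S3 and S4. Both bounds hold at each fixed value of $(\mathbf S_{11},\mathbf S_{22})$, and neither involves the probability of selection.

Part (ii) covers every test whose selective type I error equals $\alpha$ throughout the null. Indeed, the selective null model is a full-rank exponential family with complete sufficient statistic $(\mathbf S_{11},\mathbf S_{22})$. Such a test therefore has conditional level $\alpha$ almost everywhere.

Since $\nu\asymp n$ under (A), the detection boundary on the original scale is
$$\sum_e\min(\psi_e^2,c^2)\asymp\frac{\sqrt{p_1p_2}}n\qquad\text{if }c\ge\nu^{-1/2},$$
$$\sum_e\min\Big(\psi_e^2,\frac1{n^2c^2}\Big)\asymp\frac{\sqrt{p_1p_2}}n\cdot\frac1{nc^2}\qquad\text{if }c<\nu^{-1/2}.$$
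The order $\sqrt{p_1p_2}/n$ is that of the lower bound of Ramdas et al. (2016) for pre-specified groups. Apart from capping each entry, selection therefore costs only a constant factor until $c$ falls below $n^{-1/2}$. Section S5.2 shows that the cap cannot be removed.

### 4.2 What is lost by conditioning on the canonical vectors?

When $r=1$, conditioning on the canonical vectors amounts to conditioning on $z/\|z\|$.

**Theorem 3.** *Assume (A) and $r=1$, so that $d=p-1$. Let $\phi$ have level $\alpha$ under $P_0$ given $z/\|z\|$, as does $\mathbb 1\{p_{\rm CCA}\le\alpha\}$. Then, for every $\theta$,*
$$E_\theta\phi\le\alpha+Ce^{Ct^2}\|\theta\|/\sqrt d,$$
*where $C$ depends only on $(\varepsilon,\kappa)$.*

The proof is in Section S5.1. Suppose that $c\sqrt n$ and $\max_e|\theta_e|$ are bounded and that $\sqrt p\ll\|\theta\|^2\ll p$. Then the power of (1) tends to one, while that of $p_{\rm CCA}$ is at most $\alpha+o(1)$.

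### 4.3 Optimal power when $p$ may exceed $n$

Now let $p$ be arbitrary. We condition on the selection and on a value $\mathbf S_{11}\succ0$ for which $\mathcal R$ is connected. Define
$$\boldsymbol\Gamma=\boldsymbol\Sigma_{11}^{-1}\boldsymbol\Sigma_{12},\qquad\boldsymbol\Psi=\boldsymbol\Sigma_{22}-\boldsymbol\Sigma_{21}\boldsymbol\Gamma,\qquad\Delta=n\operatorname{tr}(\boldsymbol\Gamma^\top\mathbf S_{11}\boldsymbol\Gamma).$$

**Theorem 4.** *There are constants $C_*,\delta_*>0$, depending only on $(\kappa,\alpha,\beta)$, such that the following hold whenever $p_1\le(n-1)/2$ and $C_*\sqrt{\log p/n}\le c\le1$.*

*(i) If the eigenvalues of $\boldsymbol\Psi$ lie in $[1/\kappa,\kappa]$ and $\Delta\ge C_*\sqrt d$, then*
$$\mathbb P\big(p(\mathbf X;\mathcal R)\le\alpha\mid\mathbf S_{11},\ \mathcal R\in\mathcal P(\mathbf S)\big)\ge1-\beta .$$

*(ii) Every test of level $\alpha$ under this conditioning has conditional power at most $\alpha+\beta$ at some alternative with $\boldsymbol\Psi=\mathbf I$ and $\Delta=\delta_*\sqrt d$.*

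The proof is in Section S6. Population correlations may far exceed $c$, so the selection can again be arbitrarily improbable.

## 5 Computation of $p(\mathbf x;\mathcal R)$

Given simulated matrices $\mathbf S^{(1)},\dots,\mathbf S^{(B)}$, define $\hat p$ by (1), with $Q_{\mathbf x}$ replaced by the empirical distribution of $\mathbf S(\mathbf x),\mathbf S^{(1)},\dots,\mathbf S^{(B)}$.

For a general selection rule, we use the scheme of Besag and Clifford (1989). One step applies a random element of $\mathbb G$, distributed like its inverse, to the block assumed Gaussian or exchangeable. The move is kept if $\mathcal R$ is still selected. We take a fixed number of steps from $\mathbf x$. From the state reached, we run $B$ independent chains of the same length and use their endpoints.

**Proposition 3.** *(i) Under the assumptions of Theorem 1, this scheme controls the selective type I error for every $B$ and every chain length.*

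*(ii) In the setting of Proposition 1, a draw within total variation distance $\zeta$ of $Q_{\mathbf x}$ can be generated in a number of operations polynomial in $n$, $1/c$ and $1/\zeta$. In the setting of Theorem 4, an exact draw takes at most two random rotations on average.*

*(iii) With $B$ independent draws as in (ii), $\hat p+B\zeta$ controls the selective type I error. If $B\ge48/(\alpha\beta)$ and $B\zeta\le\alpha/2$, it also satisfies Theorems 2(i) and 4(i), with a larger $C_*$.*

The proof is in Section S7.

## 6 Discussion

Selective validity after thresholding requires neither $n>p$ nor Gaussianity. For Gaussian data, the optimal conditional rate can be attained in polynomial time in both regimes considered here.

Our results concern rates. We have not optimized the constants or run simulations, and we do not claim that (1) is more powerful than $p_{\rm CCA}$ at every alternative. When $p\gg n$, we leave open the rate for groups larger than $n/2$ and for thresholds below the order $\sqrt{\log p/n}$. The conditional power of the permutation variant is also open.

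---

# Supplementary Materials

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and TV is total variation distance.

## S1 Proof of Theorem 1

Since $\mathbf S(g\mathbf x_1,\mathbf x_2)=\mathbf S(\mathbf x_1,g^\top\mathbf x_2)$, the law $Q_{\mathbf x}$ is the same whichever block the group acts on. We let it act on the block that satisfies the assumption. Then $g\cdot\mathbf X$ has the distribution of $\mathbf X$, for $g$ uniform and independent of $\mathbf X$.

Let $\pi(\mathbf x)$ be the probability over $g$ that $g\cdot\mathbf x$ selects $\mathcal R$. Invariance of the uniform measure gives $Q_{g\cdot\mathbf x}=Q_{\mathbf x}$. The probability integral transform then gives
$$\mathbb P_g\big(p(g\cdot\mathbf x;\mathcal R)\le\alpha,\ \mathcal R\in\mathcal P(\mathbf S(g\cdot\mathbf x))\big)\le\alpha\,\pi(\mathbf x),$$
with equality if $M$ has no atoms. Integrate over $\mathbf X$ and divide by $\mathbb E\pi(\mathbf X)$, the probability of selection. For the last assertion, first multiply by an arbitrary nonnegative function of $(\mathbf S_{11},\mathbf S_{22})$, which the group leaves unchanged. ∎

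We also record that
$$\min_kq_k(\mathbf S(\mathbf x))\le p(\mathbf x;\mathcal R)\le4\min_kq_k(\mathbf S(\mathbf x)).\tag{S1}$$
The upper bound follows from $Q_{\mathbf x}(q_k\le u)\le u$ and a union bound. For the lower bound, if $k$ attains the minimum, then the event in (1) contains $\{T_k\ge T_k(\mathbf S(\mathbf x))\}$.

## S2 Proofs of Propositions 1 and 2

The matrix $n\mathbf S$ is Wishart with $n-1$ degrees of freedom. Hence $\mathbf S$ has density proportional to $\det(\mathbf S)^{\nu/2}\exp\{-n\operatorname{tr}(\boldsymbol\Sigma^{-1}\mathbf S)/2\}$. With the diagonal blocks fixed, $\det\mathbf S$ is proportional to $\det(\mathbf I-\mathbf W\mathbf W^\top)$, and the exponent is $\langle\theta,z\rangle$ plus a constant. As $\mathcal R$ is connected, it is selected exactly when $\|z\|_\infty\le t$. This proves (2).

Under a uniform rotation, $\mathbf W$ is distributed as a $p_1\times p_2$ corner of a uniform orthogonal matrix of order $n-1$, whatever $\mathbf x$ is. By the invariance in Section S1, this is also its null distribution given the diagonal blocks. Imposing the selection gives $P_0$. ∎

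The summand in (3) equals $e^V\partial_e^2\{h(z_e)e^{-V}\}$. On a line in direction $z_e$ that meets $\{V<\infty\}$, the function $e^{-V}$ is the positive part of a quadratic raised to the power $\nu/2\ge2$. So $he^{-V}$ has a Lipschitz derivative on $[-t,t]$, and it vanishes with its derivative at $\pm t$. Two integrations by parts give
$$\int_{-t}^t\partial_e^2\{he^{-V}\}\,e^{\langle\theta,z\rangle}dz_e=\theta_e^2\int_{-t}^th\,e^{-V+\langle\theta,z\rangle}dz_e .\tag{S2}$$
Integrating over the other coordinates and summing over $e$ proves Proposition 2. ∎

## S3 Technical lemmas

Sections S3–S5 assume (A). The letter $C$ denotes positive constants that depend only on $(\varepsilon,\kappa,\alpha,\beta)$ and may change between occurrences. Note that $\sqrt d\le p\le\nu/\varepsilon$. We use four standard facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
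- **(F2)** Suppose a density is proportional to $e^{-U}$, where $U-\nu\|\cdot\|^2/2$ is convex and may take the value $\infty$. Then every 1-Lipschitz $f$ satisfies $P(|f-Ef|>u)\le2e^{-\nu u^2/2}$ (Ledoux, 2001a).
- **(F3)** If $\operatorname{Var}f\le CE\|\nabla f\|^2$ for all Lipschitz $f$, then every 1-Lipschitz $f$ satisfies $P(|f-Ef|>u)\le Ce^{-u/C}$ (Ledoux, 2001a).
- **(F4)** A log-concave law on $[-t,t]$ satisfies $\operatorname{Var}f\le12t^2E(f')^2$ (Bobkov, 1999).

### S3.1 The largest canonical correlation under the null

**Lemma 1.** *There is $\ell_0=\ell_0(\varepsilon)<1$ such that $P_0(\lambda_1>\ell_0)\le e^{-\nu}$.*

*Proof.* Transposing if necessary, take $\mathbf W$ to be $r\times(p-r)$. Its density is proportional to $\det(\mathbf I-\mathbf W\mathbf W^\top)^{\nu/2}$ on a symmetric convex set. Fix a unit vector $a\in\mathbb R^r$ and put $w=\mathbf W^\top a$.

In an orthonormal basis starting with $a$, the determinant is $1-\|w\|^2$ times the determinant of a Schur complement. The map $\mathbf W\mapsto\mathbf I-\mathbf W\mathbf W^\top$ is concave in the positive semidefinite order. Both the Schur complement and $\log\det$ are concave and increasing in that order. The second factor is therefore even and log-concave in $\mathbf W$.

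By (F1), $w$ has density $(1-\|w\|^2)^{\nu/2}g(w)$, where $g$ is even and log-concave. Such a $g$ is nonincreasing along rays from the origin, so it can only make $\|w\|$ stochastically smaller. Hence
$$E_0(1-\|w\|^2)^{-\nu/2}\le\frac{\int_{\|w\|\le1}dw}{\int_{\|w\|\le1}(1-\|w\|^2)^{\nu/2}dw}\le2^{(p-r+\nu)/2}.$$
The last step restricts the denominator to $\|w\|^2\le1/2$.

Now average over $a$ uniform on the sphere. Suppose $\lambda_1^2\ge1-\delta$. Then $1-\|\mathbf W^\top a\|^2\le2\delta$ whenever $a$ is within $\sqrt\delta$ of a leading left singular vector. This cap has measure at least $(\sqrt\delta/3)^r$, because $(3/\sqrt\delta)^r$ such caps cover the sphere. Markov's inequality gives
$$P_0(\lambda_1^2\ge1-\delta)\le2^\nu3^p\delta^{(\nu-r)/2}.$$
By (A), both $p$ and $\nu$ are at most $(1+1/\varepsilon)(\nu-r)$. A sufficiently small $\delta=\delta(\varepsilon)$ finishes the proof. ∎

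### S3.2 A surrogate with bounded curvature

Put $\ell_k=\ell_0+k(1-\ell_0)/4$ for $k=1,2,3$. Let $\mathcal G=\{z\in\mathbb R^d:\lambda_1\le\ell_3\}$, which is closed and convex.

Let $\rho$ be the even function that equals $-\frac12\log(1-x^2)$ on $[0,\ell_3]$ and continues beyond $\ell_3$ as its second-order Taylor polynomial there. Then $1\le\rho''\le C$. Define
$$\tilde V(z)=\nu\sum_k\rho(\lambda_k).$$
Let $\tilde P_\theta$ be (2) with $\tilde V$ in place of $V$, and write $\tilde E_\theta$ for its expectation. The function $\tilde V$ is even and equals $V$ on $\mathcal G$.

The sum of an even convex function over the singular values of a matrix is convex in the matrix (Lewis, 1995). Apply this to $\rho(x)-x^2/2$ and to $Cx^2/2-\rho(x)$. Since $\sigma\|z\|/\kappa\le\|\mathbf W\|\le\kappa\sigma\|z\|$, the gradient $\nabla\tilde V$ is Lipschitz, and almost everywhere
$$(\eta/C)\,\mathbf I\preceq\nabla^2\tilde V\preceq C\eta\,\mathbf I,\qquad\eta:=\nu\sigma^2\le1 .\tag{S3}$$
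The same convexity result shows that (F2) applies to $\mathbf W$ under both $P_\theta$ and $\tilde P_\theta$.

**Lemma 2.** *For every $\theta$, the law $\tilde P_\theta$ satisfies $\operatorname{Var}f\le CE\|\nabla f\|^2$ for all Lipschitz $f$. So does its conditional law given any set of coordinates.*

*Proof.* We adapt an argument of Helffer, presented in Ledoux (2001b). Mollifying $\tilde V$ preserves (S3) and converges uniformly on the cube, so we may assume smoothness. Each law in question then has density proportional to $e^{-U}$ on a cube, with $\nabla^2U$ satisfying (S3).

Let $L_eu=\partial_e^2u-\partial_eU\,\partial_eu$ and $L=\sum_eL_e$. Take $u$ to be a finite linear combination of the functions $\prod_e\cos\{k_e\pi(z_e+t)/(2t)\}$, with integer $k_e$. Then $\partial_eu$ and its tangential derivatives vanish on the faces $z_e=\pm t$. Two integrations by parts give
$$E[L_eu\,L_{e'}u]=E(\partial_e\partial_{e'}u)^2+E[\partial_e\partial_{e'}U\,\partial_eu\,\partial_{e'}u].\tag{S4}$$
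Summing over $e,e'$ yields
$$E(Lu)^2\ge\sum_eE(\partial_e^2u)^2+(\eta/C)E\|\nabla u\|^2 .$$

Next, $E(\partial_eu)^2=-E[\{u-E(u\mid z_{-e})\}L_eu]$. Cauchy–Schwarz and (F4) therefore give $E(L_eu)^2\ge E(\partial_eu)^2/(12t^2)$. By (S4) with $e'=e$,
$$E(\partial_e^2u)^2\ge\{1/(12t^2)-C\eta\}E(\partial_eu)^2 .$$
Thus $E(Lu)^2\ge\gamma E\|\nabla u\|^2$, where $\gamma=\max\{\eta/C,\ 1/(12t^2)-C\eta\}$. Either $\eta=1$ or $t=1$, so $\gamma\ge1/C$.

For Lipschitz $f$, it follows that
$$|E[fLu]|^2=|E\langle\nabla f,\nabla u\rangle|^2\le\gamma^{-1}E\|\nabla f\|^2\,E(Lu)^2 .$$
The cosine polynomials are a core for the Neumann Laplacian. They are also a core for $L$, which differs from it by a first-order term with bounded coefficients. The operator $L$ is self-adjoint in $L^2(e^{-U})$, and its kernel consists of the constants. So the functions $Lu$ are dense among the mean-zero functions, which proves the lemma. ∎

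**Lemma 3.** *For every $\theta$ and every 1-Lipschitz $f$, we have $|\tilde E_\theta f-\tilde E_0f|\le CD(\theta)$.*

*Proof.* We may take $f$ smooth. Let $J=\{e:|\theta_e|>t\}$. The conditional mean of $f$ given $z_J=y$ depends on $\theta$ only through $\vartheta=\theta_{J^c}$. Call it $F(y,\vartheta)$. Its derivative in the direction $(\dot y,\dot\vartheta)$ is
$$E\langle\nabla_Jf,\dot y\rangle+\operatorname{Cov}\big(f,\ \langle\dot\vartheta,z_{J^c}\rangle-\langle\nabla_J\tilde V,\dot y\rangle\big),$$
computed under the conditional law. By Lemma 2 and (S3), this has absolute value at most $C(\|\dot y\|+\|\dot\vartheta\|)$. Hence, for all $y,y'\in[-t,t]^J$,
$$|F(y,\theta_{J^c})-F(y',0)|\le C\big(2t\sqrt{|J|}+\|\theta_{J^c}\|\big)\le CD(\theta).$$
Average $y$ under $\tilde P_\theta$ and $y'$ under $\tilde P_0$. ∎

Write $\mu=\tilde E_\theta z$ and $v=\tilde E_\theta\nabla\tilde V$. Both vanish at $\theta=0$, by symmetry. Applying Lemma 3 to their projections on unit vectors, and Lemma 2 to each coordinate, gives
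$$\|\mu\|+\|v\|\le CD(\theta),\qquad\tilde E_\theta\|z\|^2+\tilde E_\theta\|\nabla\tilde V\|^2\le C\{d+D^2(\theta)\}.\tag{S5}$$

**Lemma 4.** *There is a constant $C_0$ with the following property. If (a) $P_\theta(\lambda_1\le\ell_1)\ge\beta$, or (b) $D^2(\theta)\le\nu/C_0$, then*
$$\tilde P_\theta(\mathcal G^c)+{\rm TV}(P_\theta,\tilde P_\theta)\le Ce^{-\nu/C}.$$

*Proof.* By enlarging $C$, we may assume that $\nu$ is large. Suppose that one of $P_\theta,\tilde P_\theta$ gives mass at least $\beta$ to $\{\lambda_1\le\ell_1\}$. Call it $Q$, and call the other $Q'$. As $\lambda_1$ is 1-Lipschitz in $\mathbf W$, (F2) gives $E_Q\lambda_1\le\ell_1+C/\sqrt\nu$, and then $Q(\lambda_1>\ell_2)\le Ce^{-\nu/C}$.

By (F1), $F(s)=Q'(\lambda_1\le s)$ is log-concave. Also $F(\kappa\sqrt d)=1$. The laws $Q$ and $Q'$ agree conditionally on $\mathcal G$, so $F(\ell_2)/F(\ell_3)\ge1-Ce^{-\nu/C}$. Concavity of $\log F$ gives
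$$-\log F(\ell_3)\le\frac{\kappa\sqrt d}{\ell_3-\ell_2}\log\frac{F(\ell_3)}{F(\ell_2)}\le Ce^{-\nu/C}.$$
Both laws thus give mass at most $Ce^{-\nu/C}$ to $\mathcal G^c$, and the conclusion follows. This proves case (a).

By Lemma 1, case (a) applies to $\theta=0$. Since $\lambda_1\le\kappa\sqrt d$, we get $\tilde E_0\lambda_1\le\ell_0+Ce^{-\nu/C}$. The function $\lambda_1$ is $\kappa\nu^{-1/2}$-Lipschitz in $z$. Under (b) with $C_0$ large, Lemma 3 therefore gives $\tilde E_\theta\lambda_1\le(\ell_0+\ell_1)/2$. By (F2), $\tilde P_\theta(\lambda_1\le\ell_1)\ge1/2$, and the preceding argument applies with $Q=\tilde P_\theta$. ∎

## S4 Proof of Theorem 2

### S4.1 Proof of Theorem 2(i)

Write $D=D(\theta)$. No constant below depends on $C_*$, which is chosen last. Since $C_*\sqrt d\le D^2\le dt^2\le d\nu$, taking $C_*$ large forces $\nu$ to be large. By (S1), it suffices to show that some $q_k\le\alpha/4$ with probability at least $1-\beta$.

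For $|x|\le t$ and $k=1,2,3$, the weight satisfies
$$\tfrac14\min\{1,t(t-|x|)\}^2\le h(x)\le1,\qquad|h^{(k)}(x)|\le Ct^ke^{x^2-t^2},\qquad h'(x)^2\le16t^2h(x).\tag{S6}$$

*Step 1: alternatives detected by $T_3$.* If $\lambda_1>\ell_1$, then $q_3\le e^{-\nu}\le\alpha/4$ by Lemma 1. So we are done unless $P_\theta(\lambda_1\le\ell_1)\ge\beta$, which we now assume. Lemma 4 then applies at both $\theta$ and $0$.

*Step 2: alternatives detected by $T_2$.* Let $N=\#\{e:|\mu_e|>t/4\}$. By (S5), $N\le CD^2/t^2$. By Lemmas 2 and 4 and (F3),
$$P_0(\|z\|_\infty>t/8)\le Cde^{-t/C}+Ce^{-\nu/C}.$$
If $N\ge1$, the same results give $P_\theta(\|z\|_\infty\le t/8)\le Ce^{-t/C}+Ce^{-\nu/C}$. So we are done if $N\ge1$ and $t\ge C_1\log(2d)$, for a large constant $C_1$. Otherwise $N=0$ or $t^4\le C\sqrt d$, and in either case
$$t^6N\le C\sqrt d\,D^2 .\tag{S7}$$
We assume (S7) from now on.

*Step 3: the weighted signal is of order $D^2$.* Let $I(L)=\{e:|v_e|\le Lt\}$. By (S5),
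$$t^2\,|I(L)^c|\le CD^2/L^2 .\tag{S8}$$
Choose a constant $L_1$ that makes the right side at most $D^2/2$. Then $\sum_{e\in I(L_1)}\min(\theta_e^2,t^2)\ge D^2/2$.

Let $f_e$ be the density of $z_e$ under $\tilde P_\theta$. Since $f_e'=f_e\,\tilde E_\theta(\theta_e-\tilde V_e\mid z_e)$, Lemma 2 gives
$$\sup f_e\le\frac1{2t}+\int|f_e'|\le|\theta_e|+|v_e|+C .$$
For $e\in I(L_1)$, this is at most $b_e:=C\max(|\theta_e|,t)$. Hence $t-|z_e|\ge1/(4b_e)$ with probability at least $1/2$. By (S6), $\tilde E_\theta h(z_e)\ge t^2/\{C\max(\theta_e^2,t^2)\}$. So there is a constant $a>0$ such that
$$\sum_{e\in I(L_1)}\theta_e^2\,\tilde E_\theta h(z_e)\ge4aD^2 .\tag{S9}$$

*Step 4: removing coordinates with large $|v_e|$.* On $\mathcal G$ we have $\|\mathbf K\|_{\rm op}\le\kappa/(1-\ell_3)$, so $0\le V_{ee}\le C$. By (S6), $hV_e^2-2h'V_e\ge-16t^2$. Every summand of (3) is therefore at least $-Ct^2$ on $\mathcal G$. By (S8), we can choose a constant $L_2\ge L_1$ such that the summands outside $I:=I(L_2)$ total at least $-aD^2$.

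Let $\Pi$ be the Euclidean projection onto $\mathcal G$, which is 1-Lipschitz. Define
$$T^\circ=\sum_{e\in I}\Big\{h''(z_e)-2h'(z_e)\tilde V_e(z)+h(z_e)\big(\tilde V_e(z)^2-V_{ee}(\Pi z)\big)\Big\}.$$
This function is Lipschitz on the cube, and $T_1\ge T^\circ-aD^2$ on $\mathcal G$.

Identity (S2) also holds for $\tilde V$, whose gradient is Lipschitz. The functions $\tilde V_{ee}$ and $V_{ee}\circ\Pi$ are bounded by $C$ and agree almost everywhere on $\mathcal G$. Therefore
$$\Big|\tilde E_\theta T^\circ-\sum_{e\in I}\theta_e^2\tilde E_\theta h(z_e)\Big|\le Cd\,\tilde P_\theta(\mathcal G^c)\le C .\tag{S10}$$

*Step 5: the variance of $T^\circ$.* Let $\omega_e=(\tilde E_\theta e^{z_e^2-t^2})^{1/2}\le1$. If $|\mu_e|\le t/4$, then (F3) gives $\omega_e^2\le e^{-3t^2/4}+Ce^{-t/C}$. By (S7),
$$t^6\sum_e\omega_e\le Cd+t^6N\le C(d+\sqrt d\,D^2).\tag{S11}$$
The gradient of $T^\circ$ is a sum of three vectors.

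1. The first comes from differentiating $h,h',h''$. By (S6), its coordinate $e\in I$ is at most $Cte^{z_e^2-t^2}(t^2+\tilde V_e^2)$ in absolute value. For $e\in I$, (F3) gives $\tilde E_\theta\tilde V_e^8\le Ct^8$. By Cauchy–Schwarz, the expected squared norm is at most $Ct^6\sum_e\omega_e$.

2. The second comes from differentiating the $\tilde V_e$. It is $\nabla^2\tilde V$ applied to the vector with coordinates $2\{h(z_e)\tilde V_e-h'(z_e)\}\mathbb 1\{e\in I\}$. By (S3), (S5) and (S6), its expected squared norm is at most $C(d+D^2+t^2\sum_e\omega_e)$.

3. The third is the gradient of $\sum_{e\in I}w_eV_{ee}(\Pi z)$, with the weights $w_e=h(z_e)\in[0,1]$ held fixed. On $\mathcal G$, the map $z\mapsto\mathbf K$ is $C\sigma$-Lipschitz. By (4), the derivative of $\sum_ew_eV_{ee}$ is bounded by $Cp_2$ in each $\mathbf K_{ii}$, by $Cp_1$ in each $\mathbf K_{jj}$, and by $C$ in each $\mathbf K_{ij}$, where $i\in\mathcal R$ and $j\notin\mathcal R$. The squared norm is thus at most $C\sigma^2(p_1p_2^2+p_2p_1^2+d)\le Cdp/\nu\le Cd$.

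Lemma 2 and (S11) now give
$$\widetilde{\operatorname{Var}}_\theta\,T^\circ\le C(d+\sqrt d\,D^2).\tag{S12}$$

*Step 6: conclusion.* The derivations of (S10) and (S12) also apply at $\theta=0$. In that case $N=D=0$, the set $I$ contains every coordinate, and $T^\circ=T_1$ on $\mathcal G$. Chebyshev's inequality and Lemma 4 give a constant $C_2$ such that
$$P_0(T_1\ge C_2\sqrt d)\le\alpha/4 .$$

At the given $\theta$, (S9) and (S10) give $\tilde E_\theta T^\circ\ge3aD^2$ for large $C_*$. By Step 4, (S12) and Lemma 4,
$$P_\theta(T_1<aD^2)\le\frac{C(d+\sqrt d\,D^2)}{D^4}+Ce^{-\nu/C}.$$
For large $C_*$, this is at most $\beta$, and $aD^2\ge C_2\sqrt d$. Hence $q_1\le\alpha/4$ with probability at least $1-\beta$. ∎

### S4.2 Proof of Theorem 2(ii)

We use a prior on signs, as in Ingster and Suslina (2003), reweighted to cancel the normalizing constants. Let $u^2=\delta_*/\sqrt d$, with $\delta_*\le1$. Every $\theta\in\{-u,u\}^d$ has $D^2(\theta)=\|\theta\|^2=\delta_*\sqrt d$. For small $\delta_*$, it satisfies condition (b) of Lemma 4.

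Give each such $\theta$ a prior weight proportional to $\int_{[-t,t]^d}e^{-\tilde V+\langle\theta,z\rangle}dz$. The resulting mixture $\bar P$ of the $\tilde P_\theta$ has density $\Lambda\propto\prod_e\cosh(uz_e)$ with respect to $\tilde P_0$. Since $\|\nabla\log\Lambda\|^2\le u^4\|z\|^2$, Lemma 2 and (S5) give
$$1-(\tilde E_0\sqrt\Lambda)^2=\widetilde{\operatorname{Var}}_0\sqrt\Lambda\le Cu^4\,\bar E\|z\|^2\le Cu^4d=C\delta_*^2 .$$
The left side is at least ${\rm TV}(\bar P,\tilde P_0)^2$. By Lemma 4, some $\theta\in\{-u,u\}^d$ therefore satisfies
$$E_\theta\phi\le\alpha+C\delta_*+Ce^{-\nu/C}.$$
This proves the claim when $\delta_*$ is small and $\nu$ exceeds a constant. For smaller $\nu$, both $d$ and $t$ are bounded. Then $|\langle\theta,z\rangle|\le C\sqrt{\delta_*}$ on the cube, and the claim follows directly from (2). ∎

## S5 Proof of Theorem 3 and necessity of the cap

Under $\tilde P_\theta$, the conditional log density of $z_e$ given $z_{-e}$ differs from an affine function by at most $Ct^2$, by (S3). For an affine log density on $[-t,t]$, the density of $|z_e|$ is nondecreasing. Hence, for every $r$ and $\theta$,
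$$\tilde P_\theta\big(|z_e|\ge t(1-u)\mid z_{-e}\big)\ge e^{-Ct^2}u,\qquad0\le u\le1 .\tag{S13}$$

### S5.1 Proof of Theorem 3

We use Lemma 4 with $\beta=1/4$, so that the constants depend only on $(\varepsilon,\kappa)$. Here $d\le\nu/\varepsilon$, so the bound is trivial unless $\|\theta\|^2\le\nu/C_0$. In that case Lemma 4 applies.

Put $y=1-\|z\|_\infty/t$. Applying (S13) to one coordinate at a time gives $\tilde P_\theta(y>u)\le(1-e^{-Ct^2}u)^d$. Integrating in $u$ and using Lemma 4,
$$E_\theta y\le Ce^{Ct^2}/d .$$

Let $w=z/(1-y)$. This carries the same information as $z/\|z\|$, and $|\langle\theta,w\rangle|\le b:=t\sqrt d\,\|\theta\|$. Given $w$, the density of $y$ under $P_\theta$ is proportional to
$$(1-y)^{d-1}\exp\{-V((1-y)w)-y\langle\theta,w\rangle\},\qquad0\le y\le1,$$
which is log-concave. Let $m_w$ be its mean. Its $k$th moment is at most $k!\,m_w^k$ (Karlin et al., 1961). If $bm_w\le1/3$, then
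$$E_\theta\big(|e^{y\langle\theta,w\rangle}-1|\ \big|\ w\big)\le\frac{bm_w}{1-bm_w}\le\tfrac32bm_w\le\tfrac12 .$$

The conditional law under $P_0$ is obtained by reweighting with $e^{y\langle\theta,w\rangle}$. The two conditional laws are therefore within $3bm_w$ in total variation. This bound is trivial when $bm_w>1/3$. Thus $E_\theta(\phi\mid w)\le\alpha+3bm_w$, and
$$E_\theta\phi\le\alpha+3bE_\theta y\le\alpha+Ce^{Ct^2}\|\theta\|/\sqrt d .\qquad∎$$

### S5.2 The cap cannot be removed

Let $t$ be bounded and $d\to\infty$. Let $\theta$ have one nonzero coordinate, equal to $b=d^{0.3}$, at a uniformly random position. The mixture of the $\tilde P_\theta$ has density $\Lambda=d^{-1}\sum_ee^{bz_e}/Z_e$ with respect to $\tilde P_0$, where $Z_e=\tilde E_0e^{bz_e}$.

Symmetry and (S13) with $u=1/(bt)$ give $Z_e\ge e^{bt}/(Cb)$. Hence $\tilde E_0e^{2bz_e}/Z_e^2\le e^{bt}/Z_e\le Cb$, and Lemma 2 gives
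$$\widetilde{\operatorname{Var}}_0\,\Lambda\le Cb^3/d\to0 .$$
Lemma 4 applies because $D^2\le t^2$. No level-$\alpha$ test therefore has average power above $\alpha+o(1)$, although $\|\theta\|^2=d^{0.6}\gg\sqrt d$.

## S6 Proof of Theorem 4

Constants now depend only on $(\kappa,\alpha,\beta)$. Put $m=n-1$, and express the centered data in an orthonormal basis of $\mathbf 1_n^\perp$. We keep the names $\mathbf X_1,\mathbf X_2$ for the resulting matrices with $m$ rows. Given $\mathbf X_1$,
$$\mathbf X_2=\mathbf M+\mathbf E,\qquad\mathbf M=\mathbf X_1\boldsymbol\Gamma,\qquad\|\mathbf M\|^2=\Delta,$$
where the rows of $\mathbf E$ are independent $N(\mathbf 0,\boldsymbol\Psi)$. The resulting law of $\mathbf S$ depends on $\mathbf X_1$ only through $\mathbf S_{11}$. All probabilities below are conditional on $\mathbf X_1$.

The selection event is $\mathcal E=\{T_2\le c\}$. Let $\mathcal A=\{T_2\le c/2\}$. A coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $u$ in absolute value with probability at most $2e^{-mu^2/2}$. Under a uniform rotation, $\mathcal A^c$ thus has probability at most $2de^{-mc^2/8}\le\alpha/8$, for large $C_*$.

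Consequently, $Q_{\mathbf x}$ is at most twice the unrestricted rotation law, and $q_2\le\alpha/4$ on $\mathcal E\setminus\mathcal A$. Note also that $c\le1$ forces $n\ge C_*^2\log p$.

### S6.1 Proof of Theorem 4(i)

*Case 1: $\mathbb P(\mathcal E)\le1/2$.* We show that $\mathbb P(\mathcal A)\le\beta\,\mathbb P(\mathcal E)$, which suffices by (S1).

Let $\mathbf H$ be the projection onto the column space of $\mathbf X_1$, and let $y_j$ be the $j$th column of $(\mathbf I-\mathbf H)\mathbf X_2$. Condition on $\mathbf H\mathbf X_2$ and on the other residual columns. Then $y_j$ is a spherical Gaussian vector, with some mean, in dimension $k=m-p_1\ge m/2$. Its coordinate variance is $1/(\boldsymbol\Psi^{-1})_{jj}\ge1/\kappa$.

The event $\mathcal A$ is increasing in $\|y_j\|$, so it is conditionally negatively correlated with $\{\|y_j\|^2<m/(4\kappa)\}$. Therefore
$$\mathbb P\big(\|y_j\|^2<m/(4\kappa)\mid\mathcal A\big)\le\mathbb P(\chi_k^2\le k/2)\le e^{-m/32}.$$
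Let $\mathcal A'$ be the part of $\mathcal A$ on which every column of $\mathbf X_2$ has squared norm at least $m/(4\kappa)$. For large $C_*$,
$$\mathbb P(\mathcal A')\ge(1-pe^{-m/32})\,\mathbb P(\mathcal A)\ge\mathbb P(\mathcal A)/2 .$$

Start from a point of $\mathcal A'$, and move the standard Gaussian matrix $\mathbf E\boldsymbol\Psi^{-1/2}$ by at most $u=c\sqrt m/(8\kappa)$. Each column of $\mathbf X_2$ moves by at most $\sqrt\kappa\,u$. Each normalized column then moves by at most $4\kappa u/\sqrt m=c/2$. So the $u$-neighborhood of $\mathcal A'$ lies in $\mathcal E$.

Write $\mathbb P(\mathcal E)=\Phi(x)$, where $\Phi$ is the standard normal distribution function and $x\le0$. By Gaussian isoperimetry, the $u$-neighborhood of a set of probability $\Phi(s)$ has probability at least $\Phi(s+u)$ (Ledoux, 2001a). Hence
$$\mathbb P(\mathcal A)\le2\Phi(x-u)\le2e^{-u^2/2}\Phi(x)\le\beta\,\mathbb P(\mathcal E)$$
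for large $C_*$.

*Case 2: $\mathbb P(\mathcal E)>1/2$.* For a symmetric $m\times m$ matrix $\mathbf A$, write $\mathbf A^\circ=\mathbf A-(\operatorname{tr}\mathbf A/m)\mathbf I$. Let
$$F=\operatorname{tr}(\mathbf X_2^\top\mathbf H^\circ\mathbf X_2)=nT_4-(np_1/m)\operatorname{tr}\mathbf S_{22}.$$
We have $\|\mathbf H^\circ\|_{\rm op}\le1$ and $\|\mathbf H^\circ\|^2\le p_1$. The moment formulas for Gaussian quadratic forms give
$$\mathbb EF=(1-p_1/m)\Delta\ge\Delta/2,$$
$$\operatorname{Var}F=4\|\mathbf H^\circ\mathbf M\boldsymbol\Psi^{1/2}\|^2+2\|\mathbf H^\circ\|^2\|\boldsymbol\Psi\|^2\le4\kappa\Delta+2\kappa^2d .$$

The traceless symmetric matrices form an absolutely irreducible representation of the orthogonal group, of dimension $(m-1)(m+2)/2$. By Schur orthogonality, under a uniform rotation $F$ has mean zero and variance
$$\tau^2=\frac{2\|\mathbf H^\circ\|^2\,\|(\mathbf X_2\mathbf X_2^\top)^\circ\|^2}{(m-1)(m+2)}.$$
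So $q_4\le2\tau^2/F^2$ whenever $F>0$. To bound $\tau^2$, expand $\mathbf X_2\mathbf X_2^\top$ and use
$$\|\mathbf M\mathbf M^\top\|\le\Delta,\qquad\mathbb E\|\mathbf M\mathbf E^\top\|^2\le m\kappa\Delta,\qquad\mathbb E\|(\mathbf E\mathbf E^\top)^\circ\|^2=(m-1)(m+2)\|\boldsymbol\Psi\|^2 .$$
This gives $\mathbb E\tau^2\le C(\Delta^2/m+\Delta+d)$.

By the inequalities of Chebyshev and Markov, with probability at least $1-\beta/2$ we have both $F\ge\Delta/4$ and $\tau^2\le C(\Delta^2/m+\Delta+d)$. On this event,
$$q_4\le C(1/m+1/\Delta+d/\Delta^2)\le\alpha/4$$
for large $C_*$. Conditioning on $\mathcal E$ at most doubles the failure probability. ∎

### S6.2 Proof of Theorem 4(ii)

Take $\boldsymbol\Psi=\mathbf I$ and $\boldsymbol\Gamma=u(n\mathbf S_{11})^{-1/2}\boldsymbol\xi$, where $u^2=\delta_*/\sqrt d$ and $\boldsymbol\xi$ is a matrix of independent uniform signs. Then $\Delta=\delta_*\sqrt d$.

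The $\chi^2$ divergence of the mixture from the null $\boldsymbol\Gamma=\mathbf 0$ is $\cosh(u^2)^d-1\le e^{\delta_*^2/2}-1$. For small $\delta_*$, their total variation distance is at most $\beta/2$.

Under the null, $\mathbb P(\mathcal E)\ge1/2$, so $(\phi-\alpha-\beta)\mathbb 1_{\mathcal E}$ has mean at most $-\beta/2$. This function takes values in an interval of length one, so its mean under the mixture is at most zero. The same is then true for some $\boldsymbol\xi$, which is the claim. ∎

## S7 Proof of Proposition 3

(i) By Section S1, the data given their orbit and the selection are uniform on the part of the orbit that selects $\mathcal R$. The chain is reversible for this law. The data and the $B$ endpoints are therefore i.i.d. given the intermediate state. Since $\hat p$ is a normalized rank among exchangeable scores, it is valid.

(ii) We use the following consequence of Lovász and Vempala (2007). Suppose that a log-concave function on $\mathbb R^d$ can be evaluated, is maximal at the origin, is at least half its maximum on the centered ball of radius $R_0$, and vanishes outside the centered ball of radius $R_1$. Then the corresponding law can be sampled to accuracy $\zeta$ in time polynomial in $d$, $R_1/R_0$ and $1/\zeta$.

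Apply this to the density of $\mathbf W$ under $P_0$. We may take $R_1=\sqrt r$. We may also take $R_0=\sigma/2$, because $|\mathbf R_{ij}|\le\|\mathbf W\|$ for cross-group pairs, and $\det(\mathbf I-\mathbf W\mathbf W^\top)\ge1-\|\mathbf W\|^2$ when $\|\mathbf W\|\le1$.

In the setting of Theorem 4, a uniform rotation reproduces the selection with probability at least $1/2$, by Section S6. Rejection sampling gives the second claim.

(iii) With exact draws, $\hat p$ is valid by exchangeability. The approximate draws can be coupled to agree with exact ones except with probability $B\zeta$. So $\hat p+B\zeta$ is valid.

Inequality (S1) also holds for the empirical distribution. Given $\mathbf x$, the empirical version of $q_k$ has mean at most $1/B+\zeta+q_k$. Markov's inequality and (S1) give
$$\mathbb P(\hat p+B\zeta>\alpha\mid\mathbf x)\le\frac8\alpha\Big\{\frac2B+p(\mathbf x;\mathcal R)\Big\}.$$
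This is at most $\beta/2$ when $p(\mathbf x;\mathcal R)\le\alpha\beta/48$. Applying Theorem 2(i) or 4(i) with $(\alpha\beta/48,\ \beta/2)$ in place of $(\alpha,\beta)$ completes the proof. ∎
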